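\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\wt}{wt}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{\bf Point Process Partial Least Squares Without Event Times: What Histogram Data Identify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Point process partial least squares regresses a response on the latent log-intensity of a log-Gaussian Cox process. Often the event times are not recorded, and only counts in fixed time frames are available. We ask how much of the model such data determine. For real analytic mean and covariance functions, of any rank, and under an explicit generic condition, we show that two numbers per subject suffice. The joint law of the response and the \emph{total} count determines the covariance function, the coefficient function and the law of the whole point process, up to an unavoidable change of time scale. For piecewise constant log-intensities no generic condition is needed: the moments of a sum of correlated lognormal variables determine their means and covariance matrix up to permutation. When the mean intensity is known, we obtain consistent estimators from as few as two frames, and root-$n$ rates in parametric families of any dimension. We also show that no polynomial rate holds uniformly over the analytic class.
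\end{abstract}

\noindent{\it Keywords:} Partial least squares; Log-Gaussian Cox process; Histogram data; Identifiability; Sums of lognormals.

\section{Introduction}

Functional partial least squares (PLS) expands the coefficient function $b$ of a linear model in the functions $K(b),K^2(b),\dots$, where $K$ is the covariance of the predictor \citep{DH}. \citet{NKM} extended it to a predictor that is seen only through random event times. In their method, $P^3LS$, the events form a log-Gaussian Cox process and the response is linear in the log-intensity. They estimate $K$ from pairs of event times, using the fact that $e^K$ is the pair correlation function \citep{MSW}.

Their motivating data are photon detections in renal imaging. They point out that sometimes only the number of events in each of several subintervals, or frames, is recorded. For such histogram data they scatter the events uniformly within frames, which is justified if the intensity is nearly constant on each frame. With $J$ fixed frames, the pair correlation of the scattered events takes at most $J(J+1)/2$ values, each a weighted average of $e^K$. This raises a question. Is the behavior of $K$ and $b$ inside a frame lost by the data, or only by the method?

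One might expect it to be lost by the data. If we observed frame averages of the log-intensity, their law would involve $K$ only through $J(J+1)/2$ numbers. Work on aggregated log-Gaussian Cox processes commonly supplies the fine scale through a parametric covariance \citep{Li,Diggle,JDG,RBS}, or concentrates on the effects of observed covariates \citep{CWS}. \citet{Shirota} gives nonparametric identification results for latent covariances, but with recorded observation times. The closest result we know on recovering components from a total count is Theorem B.10 of \citet{Fishman}, in which the components are conditionally independent. We know of no result that identifies a nonparametric covariance function inside a frame.

We show that, for generic analytic models, discarding the event times loses only the time scale. This is true even when the whole observation period is one frame. Two effects are responsible. First, weighting subjects by an exponential of the response weights each event by an exponential of $K(b)$ at its time, so the first PLS direction acts as a time stamp. Only sums of these stamps can be seen, and for two events a sum gives one coordinate where $K$ needs two. Second, a factorial moment of high order contains a term in which many events lie at one end of the frame and two lie at the other. The large group tilts the log-intensity and supplies the missing coordinate. These effects determine every derivative of $K$ at the ends of the frame. The plan of determining boundary derivatives and then continuing analytically is that of \citet{KV} for the inverse conductivity problem.

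Section \ref{sec:method} describes the model and states the results. Section \ref{sec:ex} examines their conditions in examples, and Section \ref{sec:disc} discusses limitations. The proofs are in the Supplementary Materials.

\section{Methodology}\label{sec:method}

Let $X$ be a Gaussian process on $\I=[0,1]$ with mean $\mu$ and covariance $K$. Given $X$, let $\Phi$ be a Poisson process with intensity $e^X$, and let $N(B)$ be its number of points in $B$. The response is
\begin{equation}\label{model}
Y=a+\int_\I b(t)X(t)\,dt+\epsilon ,
\end{equation}
where $b\in L^2(\I)$. We assume that $\epsilon$ is independent of $(X,\Phi)$; its law is unknown. Write
\[
\rho(t)=e^{\mu(t)+K(t,t)/2},\qquad c(t)=K(b)(t)=\int_\I K(s,t)b(s)\,ds
\]
for the mean intensity and the first PLS direction. The pair $(K,c)$ determines all the PLS basis functions. It also determines $b$ in the seminorm $\|b\|_K^2=\iint b(s)K(s,t)b(t)\,ds\,dt$, which is all that could be learned about $b$ if $X$ were observed.

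Partition $\I$ into intervals $B_1,\dots,B_J$, the frames. The histogram data consist of $n$ independent copies of $(Y,N(B_1),\dots,N(B_J))$. The frames and the intensity do not change with $n$.

We call the model \emph{analytic} if $\mu$ and $K$ are real analytic in neighborhoods of $\I$ and $\I^2$. Then $\rho$ and $c$ are analytic as well. Let $\gamma$ be an analytic diffeomorphism of $\I$, increasing or decreasing. The process $\tilde X=X\circ\gamma+\log|\gamma'|$, with $\tilde b=(b\circ\gamma)|\gamma'|$ and an adjusted intercept, gives the same response and the same total intensity. Its parameters are
\begin{equation}\label{clock}
\tilde K(s,t)=K(\gamma(s),\gamma(t)),\qquad \tilde c=c\circ\gamma,\qquad \tilde\rho=(\rho\circ\gamma)|\gamma'| .
\end{equation}
Thus $(Y,N(\I))$ cannot detect a time change, and histogram data cannot detect one that fixes the frame boundaries.

\subsection{Identification of the Covariance and Coefficient Functions}

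Let $B=[t_0,t_1]\subseteq\I$ and $c_\ell=c(t_\ell)$. The \emph{critical values} are the values of $c$ at the points of $B$ where $c'=0$. We call $B$ \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(C1)] $c_0\ne c_1$, and the critical values $v_j$ satisfy $\sum_j n_j(v_j-c_0)/(c_1-c_0)\notin\mathbb Z$ for all nonnegative integers $n_j$ that are not all zero.
\item[(C2)] For $\ell=0$ and $\ell=1$,
\[
\frac{\partial_2K(t_\ell,t_0)}{c'(t_0)}\ne\frac{\partial_2K(t_\ell,t_1)}{c'(t_1)} .
\]
\end{enumerate}
Here $\partial_2$ is the derivative in the second argument. Condition (C1) implies that $c_0$ and $c_1$ are not critical values, so the denominators in (C2) are nonzero. It holds automatically if $c'$ has no zero in $B$.

\begin{theorem}\label{thm:main}
Suppose two analytic models give the same law to $(Y,N(B))$, and $B$ is regular for the first. Mark the second model by tildes. Then \eqref{clock} holds on $B$ for some analytic diffeomorphism $\gamma$ of $B$. If $B=\I$, then also $\|\tilde b-(b\circ\gamma)|\gamma'|\|_{\tilde K}=0$, and $(\tilde Y,\gamma(\tilde\Phi))$ has the same law as $(Y,\Phi)$.
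\end{theorem}

Neither model needs to be stationary or of finite rank, and nothing beyond analyticity is asked of the second. With several frames, one regular interval identifies the model on all of $\I$.

\begin{corollary}\label{cor}
Suppose two analytic models give the same law to the histogram data, and the first satisfies
\begin{enumerate}
\item[\rm(H)] some union $B$ of consecutive frames is regular and contains a frame boundary $t^*$ with $c(t^*)\notin\{c_0,c_1\}$.
\end{enumerate}
Then all conclusions of Theorem \ref{thm:main} hold on $\I$, with an increasing $\gamma$ that fixes every frame boundary. If also $\tilde\rho=\rho$, then $\tilde K=K$, $\tilde c=c$ and $\|\tilde b-b\|_K=0$.
\end{corollary}

The function $\rho$ is determined by event times pooled over subjects, without subject labels or responses. Even when $\rho$ is unknown, the corollary identifies the explained variance $\|b\|_K^2$ and the values of $K$ and $c$ at the frame boundaries. If the operator $K$ is injective, it also identifies each frame effect $\int_{B_j}b$.

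\subsection{Piecewise Constant Log-Intensities}

Computation for aggregated processes often treats $X$ as constant on the cells of a grid finer than the frames. Suppose then that $X-\mu$ is constant on each of finitely many nonrandom intervals. Merge the intervals on which its values agree almost surely. This leaves cells $\I_1,\dots,\I_p$ and distinct centered Gaussian variables $G_1,\dots,G_p$. The total intensity is $\sum_j\pi_je^{G_j}$, where $\pi_j=\int_{\I_j}e^\mu$.

\begin{theorem}\label{thm:step}
Let $(G_1,\dots,G_p)$ be a centered Gaussian vector, possibly singular, with $\Var(G_i-G_j)>0$ for $i\ne j$, and let $\pi_j>0$. The integer moments of $\sum_j\pi_je^{G_j}$ determine $p$, the weights $\pi_j$ and the covariance matrix, up to a common permutation. Hence, among piecewise constant models, the law of $N(\I)$ determines these quantities. The law of $(Y,N(\I))$ determines them jointly with the values of $c$ on the cells.
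\end{theorem}

The analogous question for the minimum of a normal vector arises in competing risks \citep{BG}. Our proof establishes a stronger linear independence statement, modeled on the linear independence of homomorphism counts \citep{Lovasz}. The moments here supply the counts of complete graphs only.

\subsection{Estimation}

We now fix the time scale by taking $\rho$ to be a known positive analytic function, and we let $\epsilon\sim N(0,\sigma_\epsilon^2)$. Let $\Omega$ be the set of complex numbers at distance less than one from $\I$. Let $\Theta_L$ be the class of models in which $K$ has a holomorphic extension to $\Omega^2$ bounded by $L$, and $|a|,\|b\|_{L^2},\sigma_\epsilon\le L$.

\begin{theorem}\label{thm:est}
Fix $J\ge2$ frames.
\begin{enumerate}
\item[\rm(a)] Let $(\hat K,\hat b)$ come from a model in $\Theta_L$ whose histogram law is closest to the empirical law in the Prokhorov metric. If the true model lies in $\Theta_L$ and satisfies {\rm(H)}, then almost surely
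\[
\|\hat K-K\|_\infty+\|\hat K(\hat b)-c\|_\infty+\|\hat b-b\|_K\to0 .
\]
\item[\rm(b)] Let $(K,c)=(K_\theta,c_\theta)$ with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. Suppose these functions are jointly analytic near $\Theta\times\I^2$, and that $\theta\mapsto(K_\theta,c_\theta)$ is injective on $\Theta$ with injective derivative. Suppose {\rm(H)} holds at each $\theta\in\Theta$, with $c_\theta'$ having no zero in $B$. Then an estimator based on finitely many sample moments satisfies $\hat\theta-\theta=O_p(n^{-1/2})$.
\item[\rm(c)] Let $\rho\equiv1$ and let $L$ be large enough. There is a constant $C$ such that, for all large $n$,
\[
\inf_{\hat c}\ \sup\ \Pr\left\{\|\hat c-c\|_\infty\ge n^{-C/\log\log n}\right\}\ge\tfrac13 ,
\]
where the supremum is over the models in $\Theta_L$ that satisfy {\rm(H)}.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Short Frames}
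Suppose $c'(t)\,\partial_2^2K(t,t)-c''(t)\,\partial_2K(t,t)$ is not identically zero. By analyticity there is a point where both this function and $c'$ are nonzero. On some interval around that point, $c'$ has no zero and $t\mapsto\partial_2K(s,t)/c'(t)$ is strictly monotone for each $s$ in the interval. All its subintervals are regular. Hence (H) holds for every partition whose mesh is below a positive constant depending only on the model.

\subsection{A Single Frame}
A frame of any length is regular for almost every coefficient function.

\begin{proposition}\label{prop:generic}
Let $K$ be analytic. Suppose that the functions $K(s,\cdot)$, $s\in B$, are linearly independent, and that so are the two functions $\partial_2K(\cdot,t_0)$ and $\partial_2K(\cdot,t_1)$. Suppose that, for each $\ell$, the numerators in {\rm(C2)} are not both zero. Then $B$ is regular for almost every $b$, under any Gaussian measure with full support on $L^2(\I)$.
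\end{proposition}

The squared exponential covariance satisfies these assumptions on every interval, whatever its length scale.

\subsection{Basis Expansions}
Let $X-\mu$ be a polynomial with twenty Gaussian coefficients and an unrestricted positive definite covariance matrix. Then $(K,c)$ has $230$ free parameters. The set on which $c'$ has no zero and (C2) holds for $B=\I$ is open. It is nonempty, since it contains small perturbations of
\begin{equation}\label{ex}
K(s,t)=st+(1+s^2)(1+t^2),\qquad c(t)=t .
\end{equation}
On its compact subsets, Theorem \ref{thm:est}(b) estimates all $230$ parameters at rate $n^{-1/2}$ from the response and two counts.

\subsection{Periodic Log-Intensities}
Some condition is needed in Theorem \ref{thm:main}. If $X$ and $b$ have period one, shifting both by $s$ leaves the law of $(Y,N(\I))$ unchanged. A time change preserves the set $\{c(0),c(1)\}$, so the shifted model does not satisfy \eqref{clock} when $c(s)\ne c(0)$. Here (C1) fails because $c_0=c_1$.

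\section{Discussion}\label{sec:disc}

Because counts integrate $e^X$ rather than $X$, their higher moments retain the structure inside a frame. For generic analytic models they retain all of it except the time scale. Narrow frames are therefore not needed for $P^3LS$ to have an identifiable target. They remain valuable for precision: Theorem \ref{thm:est}(c) shows that the nonparametric problem with fixed frames is severely ill-posed, and the constants in Theorem \ref{thm:est}(b) may be very large.

The results use exact Gaussianity of $X$. They also use an independent error, which is stronger than the condition $\E(\epsilon\mid X)=0$ of \citet{NKM}. We have not obtained an upper bound matching Theorem \ref{thm:est}(c). We do not know whether (C2) can be removed, or how much the count alone identifies in an analytic model. Spline models of positive degree fall between Theorems \ref{thm:main} and \ref{thm:step} and are covered by neither. Spatial processes, for which the boundary of a region would replace the two endpoints, are another natural extension.

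\newpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

Appendix \ref{app:main} proves Theorem \ref{thm:main} and Corollary \ref{cor}. Appendices \ref{app:step} and \ref{app:est} prove Theorems \ref{thm:step} and \ref{thm:est}, and Appendix \ref{app:generic} proves Proposition \ref{prop:generic}.

\section{Identification of Analytic Models}\label{app:main}

The argument has six steps:
\begin{enumerate}
\item[I.] the factorial moments weighted by the response;
\item[II.] the information in the first moment;
\item[III.] the endpoint series of the higher moments;
\item[IV.] their expansion in the order of the moment;
\item[V.] the uniqueness of the Taylor coefficients of $K$;
\item[VI.] the continuation to the whole interval.
\end{enumerate}

\subsection*{I. Weighted factorial moments}

For $r\ge1$, let $\nu_r$ be the image under $t\mapsto\sum_kc(t^k)$ of the measure
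\[
\exp\Big\{\sum_{k<k'}K(t^k,t^{k'})\Big\}\prod_{k=1}^r\rho(t^k)\,dt^k,\qquad t=(t^1,\dots,t^r)\in B^r .
\]
Put $Z_r(z)=\int e^{-zu}\nu_r(du)$ and $N^{(r)}=N(N-1)\cdots(N-r+1)$.

\begin{proposition}\label{p:mom}
In an analytic or piecewise constant model, the law of $(Y,N(B))$ determines every $Z_r$ and $\nu_r$.
\end{proposition}

\begin{proof}
We have $\E\{N(B)^{(r)}\mid X,\epsilon\}=(\int_Be^X)^r$. The Gaussian moment generating function and the independence of $\epsilon$ give, for real $\omega$,
\begin{equation}\label{mom}
\E\{e^{-\ii\omega Y}N(B)^{(r)}\}=\E(e^{-\ii\omega Y})\,Z_r(\ii\omega).
\end{equation}
The first factor on the right is nonzero near $\omega=0$. Since $\nu_r$ has compact support, $Z_r$ is entire. It is therefore determined everywhere, and it determines $\nu_r$.
\end{proof}

\subsection*{II. The first moment}

Under (C1), let $\tau_\ell$ be the local inverse of $c-c_\ell$ with $\tau_\ell(0)=t_\ell$. Define the analytic germs
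\[
q_\ell(x)=(-1)^\ell\rho(\tau_\ell(x))\,\tau_\ell'(x),\qquad
K_{\ell\ell'}(x,x')=K(\tau_\ell(x),\tau_{\ell'}(x')).
\]
Note that $q_\ell(0)\ne0$.

\begin{proposition}\label{p:first}
Suppose two analytic models have the same $\nu_1$, and the first satisfies {\rm(C1)}. After reflecting the second about the midpoint of $B$ if necessary, it also satisfies {\rm(C1)}, and $\tilde c_\ell=c_\ell$ and $\tilde q_\ell=q_\ell$ for $\ell=0,1$.
\end{proposition}

\begin{proof}
The measure $\nu_1$ has density $u\mapsto\sum_{t\in B:\,c(t)=u}\rho(t)/|c'(t)|$. In particular it has no atom, so $\tilde c$ is not constant and the same formula applies to the second model. The density is unbounded near $u$ exactly when $u$ is a critical value. Hence the two models have the same critical values.

Near any other $u$, the density is analytic unless $u$ is an endpoint value. At $u=c_\ell+x$, for small $x\neq0$, it equals an analytic function plus $q_\ell(x)1\{x>0\}$. This holds for either sign of $c'(t_\ell)$. So the density jumps at $c_0$ and at $c_1$, and both must be endpoint values of $\tilde c$. Reflect so that $\tilde c_\ell=c_\ell$. Then the second model satisfies (C1), and comparing the two descriptions of the jump gives $\tilde q_\ell=q_\ell$.
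\end{proof}

\subsection*{III. The endpoint series}

Let $\Lap_z$ be the linear map that replaces each monomial $\prod_kx_k^{j_k}$ of a power series by $\prod_kj_k!\,z^{-j_k-1}$. Its values are formal series in $1/z$. For $r_0+r_1=r$, put $\ell_k=0$ for $k\le r_0$ and $\ell_k=1$ for $r_0<k\le r$, and define
\begin{equation}\label{F}
F_{r_0,r_1}(z)=\Lap_z\Big[\prod_{k=1}^rq_{\ell_k}(x_k)\,
\exp\Big\{\sum_{k<k'}K_{\ell_k\ell_{k'}}(x_k,x_{k'})\Big\}\Big].
\end{equation}

\begin{proposition}\label{p:corner}
Assume {\rm(C1)}. Let $G$ be smooth and symmetric near $B^r$, and let $\nu^G$ be the image of $G(t)\prod_k\rho(t^k)\,dt^k$ on $B^r$ under $\sum_kc(t^k)$. Put $u^*=r_0c_0+r_1c_1$. Let $\chi$ be smooth, equal to one near $u^*$, and supported close enough to $u^*$. Then, in the sense of asymptotic series as $\omega\to\infty$,
\[
\int e^{-\ii\omega(u-u^*)}\chi(u)\,\nu^G(du)\sim\binom r{r_0}
\Lap_{\ii\omega}\Big[G\big(\tau_{\ell_1}(x_1),\dots,\tau_{\ell_r}(x_r)\big)\prod_kq_{\ell_k}(x_k)\Big].
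\]
In particular, $\nu_r$, $c_0$ and $c_1$ determine $F_{r_0,r_1}$.
\end{proposition}

\begin{proof}
Write the left side as an integral over $B^r$, and consider the compact level set $\{\sum_kc(t^k)=u^*\}$. If every coordinate of a point of this set is an endpoint or a critical point, then (C1) forces it to be a vertex with $r_0$ coordinates equal to $t_0$ and $r_1$ equal to $t_1$. Every other point has an interior coordinate $t^k$ with $c'(t^k)\ne0$.

Cover the level set by finitely many small boxes around such points, and take a subordinate smooth partition of unity. For $\chi$ of small support, the partition sums to one on the support of the integrand. A box of the second kind contributes $O(\omega^{-M})$ for every $M$, by repeated integration by parts in $t^k$.

At each of the $\binom r{r_0}$ vertices, the cutoff is identically one near the vertex. Use the coordinates $x_k=c(t^k)-c_{\ell_k}$. Then $\rho(t^k)\,dt^k$ becomes $q_{\ell_k}(x_k)\,dx_k$, integrated from $0$ towards $+\infty$ or $-\infty$. In either direction, a smooth compactly supported $g$ satisfies
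\[
\int_0^{\pm\infty}e^{-\ii\omega x}g(x)\,dx=\sum_{j<M}\frac{g^{(j)}(0)}{(\ii\omega)^{j+1}}
+\frac1{(\ii\omega)^{M}}\int_0^{\pm\infty}e^{-\ii\omega x}g^{(M)}(x)\,dx .
\]
Apply this in each variable. By symmetry of $G$, all the vertices give the same series.
\end{proof}

\subsection*{IV. Expansion in the order of the moment}

Steps IV and V concern formal power series only. Let $q_0,q_1,K_{00},K_{01},K_{11}$ be any such series with $q_\ell(0)\ne0$ and $K_{\ell\ell}$ symmetric. Put $K_{10}(x,x')=K_{01}(x',x)$ and define $F$ by \eqref{F}. In this step the kernels have no constant term. Write
\begin{align*}
K_{00}(x,x')&=\beta_0(x+x')+\sum_{i+j\ge2}Q_{ij}x^ix'^j,\\
K_{01}(x,x')&=\alpha x+\beta_1x'+\sum_{i+j\ge2}\kappa_{ij}x^ix'^j,\\
\log\{q_0(x)/q_0(0)\}&=\beta_0x+\sum_{i\ge1}p_ix^i .
\end{align*}
For an integer $R\ge1$ and an indeterminate $w$, put
\[
h=1/R,\qquad \Delta=\beta_1-\beta_0,\qquad y=\frac w{1-\Delta w}.
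\]
Let $\xi_1,\dots,\xi_R,\zeta_1,\zeta_2$ be independent standard exponential variables. Define $\eta_i$ by $M_i=h\sum_k\xi_k^i=i!+\eta_i$, so that $\eta_0=0$. Set
\begin{align*}
S^*&=\sum_{i\ge1}p_ih^{i-1}w^iM_i+\frac12\sum_{i+j\ge2}Q_{ij}h^{i+j-2}w^{i+j}(M_iM_j-hM_{i+j}),\\
U(x)&=\alpha w\eta_1+\sum_{i+j\ge2}\kappa_{ij}h^{i-1}w^iM_ix^j .
\end{align*}
Let $S$ be $S^*$ with the terms that contain neither $h$ nor any $\eta_i$ removed. For $l=1,2$, put
\[
U_l=U(hy\zeta_l),\qquad f_l=\frac{q_1(hy\zeta_l)}{q_1(0)}e^{U_l},\qquad g=e^{K_{11}(hy\zeta_1,hy\zeta_2)} .
\]
Finally, with expectations taken coefficient by coefficient, let
\[
\langle G\rangle=\frac{\E(Ge^S)}{\E(e^S)},\qquad A_1=\langle f_1\rangle,\qquad A_2=\langle f_1f_2g\rangle .
\]

\begin{proposition}\label{p:rep}
Under the substitution $z=R(\beta_0+1/w)$, as power series in $w$,
\begin{equation}\label{rep}
F_{R,r}/F_{R,0}=\{q_1(0)\,hy\,e^{\alpha w}\}^rA_r,\qquad r=1,2 .
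\end{equation}
\end{proposition}

\begin{proof}
For a series $\psi$ in one variable, $\Lap_z[e^{vx}\psi]=\Lap_{z-v}[\psi]$ and $\Lap_z[\psi]=z^{-1}\E\psi(\xi_1/z)$. Here $z-R\beta_0=1/(hw)$ and $z-R\beta_1=1/(hy)$. In \eqref{F}, extract a factor $e^{R\beta_0x_k}$ for each of the first $R$ variables and $e^{R\beta_1x_k}$ for each of the others. We may then substitute $hw\xi_k$ for the former and $hy\zeta_l$ for the latter, take expectations, and multiply by $(hw)^R(hy)^r$.

The $i$th power sum of the first $R$ variables is $h^{i-1}w^iM_i$. The remaining factors that involve only those variables therefore equal $q_0(0)^Re^{S^*}$. Also $\sum_{k\le R}K_{01}(hw\xi_k,x)=R\beta_1x+\alpha w+U(x)$. The nonrandom factor $e^{S^*-S}$ cancels in the ratio, which gives \eqref{rep}.
\end{proof}

The $\eta_i$ are centered, and each of their joint cumulants of order $k\ge2$ is a constant times $h^{k-1}$. So the expectation of a monomial of degree $k$ in the $\eta_i$ is a polynomial in $h$ divisible by $h^{\lceil k/2\rceil}$. Each coefficient of $A_r$, as a series in $w$, is thus a polynomial in $h$, and is determined by its values at $h=1,\frac12,\frac13,\dots$. We may therefore treat $h$ and the $\eta_i$, $i\ge1$, as indeterminates, with $\E$ defined by these polynomials. Treating the order of a moment as a variable recalls the replica method; here polynomiality makes it exact.

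We now regroup $A_r$ by powers of $h$. Every term of $S$ and of $U_l$ contains $h$ or some $\eta_i$, and only finitely many terms contain a given power of $h$. It follows that $A_r=1+O(h)$, and that the coefficient of each power of $h$ is a polynomial in $w$ and $y$.

\subsection*{V. Uniqueness of the Taylor coefficients}

Part (b) of the next proposition is used only in Appendix \ref{app:est}.

\begin{proposition}\label{p:core}
Suppose that, for $\ell=0,1$ and $\ell'=1-\ell$,
\begin{equation}\label{hyp}
\partial_2K_{\ell\ell'}(0,0)\ne\partial_2K_{\ell\ell}(0,0)\quad\text{and}\quad x\mapsto K_{\ell\ell'}(0,x)\text{ is not affine.}
\end{equation}
Let $D=(D_{00},D_{01},D_{11})$ be formal series with $D_{\ell\ell}$ symmetric. Let $F^s$ be formed from $q_0,q_1$ and the kernels $K+sD$. Then $D=0$ if either
{\rm(a)} $F^1_{r_0,r_1}=F^0_{r_0,r_1}$ for all $r_0,r_1$, or
{\rm(b)} $\partial_sF^s_{r_0,r_1}=0$ at $s=0$ for all $r_0,r_1$.
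\end{proposition}

\begin{proof}
A dot denotes $\partial_s$. Let $\Pi$ be the uniform law on $[0,1]$ in case (a), and the point mass at $0$ in case (b). Call a quantity $H(s)$ \emph{unchanged} if $\int\dot H\,d\Pi=0$. Sums, products and quotients of unchanged quantities are unchanged.

\medskip\noindent\emph{Terms of degree at most one.}
The coefficients of $z^{-2}$ in $F_{2,0},F_{1,1},F_{0,2}$ show that $D$ has no constant terms. Removing the constant terms of $K$ multiplies each $F^s$ by a number free of $s$, so we remove them. The coefficients of $z^{-3}$ in $F_{2,0}$ and $F_{0,2}$ show that $D_{00}$ and $D_{11}$ have no linear terms. In particular $\beta_0$ does not depend on $s$.

By \eqref{rep}, $ye^{\alpha w}A_1$ is unchanged. Setting $h=0$ shows that $e^{\alpha w}/(1-\Delta w)$ is unchanged. In case (a), $e^{\dot\alpha w}$ is then a rational function, so $\dot\alpha=0$ and then $\dot\Delta=0$. In case (b), $\dot\alpha+\dot\Delta/(1-\Delta w)=0$, and we reach the same conclusion because $\Delta\ne0$ by \eqref{hyp}. Thus $D_{01}$ has no linear terms, $y$ does not depend on $s$, and $A_1$ and $A_2$ are unchanged.

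Now suppose that no component of $D$ has a term of degree below $d$, where $d\ge2$. We show that none has a term of degree $d$. Induction then gives $D=0$.

\medskip\noindent\emph{Weights.}
Regard all coefficients as rational functions of $y$. The degree of such a function is that of its numerator minus that of its denominator. Since $\Delta\ne0$, the function $w=y/(1+\Delta y)$ has degree zero. Fix $\sigma\in(0,1]$. A term consisting of $\psi(y)h^k$, a monomial of degree $k'$ in the $\eta_i$, and a monomial in $\zeta_1,\zeta_2$ is given the weight
\[
k+k'/2-(1-\sigma)\deg\psi .
\]
Thus $hy\zeta_l$ has weight $\sigma$. Let $\wt G$ be the infimum of the weights of the terms of $G$, and put $G^\circ=G-G|_{\eta=0}$.

We have $\wt(GH)\ge\wt G+\wt H$. Step IV gives $\wt\E G\ge\wt G$. Since $\wt S\ge\frac12$,
\begin{equation}\label{w1}
\wt(\langle G\rangle-\E G)\ge\wt G+\tfrac12 .
\end{equation}
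In the rest of this proof, $\Var$, $\Cov$ and the third cumulant $\mathrm{Cum}$ refer to $\langle\cdot\rangle$, and their arguments are free of $\zeta$. Cumulants of order at least two ignore nonrandom shifts, so
\begin{equation}\label{w2}
\wt\Cov(G_1,G_2)\ge\sum_{i=1}^2\wt G_i^\circ,\qquad \wt\mathrm{Cum}(G_1,G_2,G_3)\ge\sum_{i=1}^3\wt G_i^\circ .
\end{equation}
The induction hypothesis gives $\wt\dot S^\circ\ge d-\frac32$. Let $\E_\zeta$ average over $\zeta_1,\zeta_2$ only, and put $\phi=\E_\zeta f_1$. Then $A_1=\langle\phi\rangle$ and
\begin{equation}\label{A1}
\dot A_1=\langle f_1\dot U_1\rangle+\Cov(\phi,\dot S).
\end{equation}
Each coefficient of a power of $h$ is a polynomial in $s$, so all bounds on weights survive integration against $\Pi$.

\medskip\noindent\emph{The series $D_{01}$.}
Take $\sigma=1$. Up to terms of higher weight, $f_1$ equals $1$, $\phi^\circ$ equals $\alpha w\eta_1$, and $\dot S^\circ$ equals $h^{d-2}w^d$ times a linear form in $\eta$ with constant coefficients. By \eqref{A1}, for some constant $C$,
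\[
\dot A_1=h^{d-1}\Big\{\sum_{i+j=d}\dot\kappa_{ij}\,i!\,j!\,w^iy^j+Cw^{d+1}\Big\}+O(h^d).
\]
The expression in braces does not depend on $s$, so it vanishes. Dividing by $w^d$ gives the identity of rational functions
\[
\sum_{i+j=d}\dot\kappa_{ij}\,i!\,j!\,(1-\Delta w)^{-j}+Cw=0 .
\]
The functions $w$ and $(1-\Delta w)^{-j}$, $j\ge0$, are linearly independent. Hence $\dot\kappa_{ij}=0$ whenever $i+j=d$.

\medskip\noindent\emph{A sharper bound on $\dot U$.}
Let $m\ge2$ be the least index for which $\kappa_{0m}$ is not identically zero in $s$. It exists by \eqref{hyp}. From now on take $\sigma=1/m$, and put $\vartheta=h^{m-1}y^m$, which has weight zero.

The $(i,j)$ summand of $U_l$ has weight at least $i-1+j/m$. The term $\kappa_{0m}\vartheta\zeta_l^m$ has weight zero, all other terms have weight at least $1/m$, and those containing an $\eta_i$ have weight at least $\frac12$. Therefore
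\begin{equation}\label{f}
\wt\big(f_l-e^{\kappa_{0m}\vartheta\zeta_l^m}\big)\ge\frac1m,\qquad
\wt f_l^\circ\ge\frac12,\qquad \wt\phi^\circ\ge\frac12,\qquad \wt(g-1)\ge\frac1m .
\end{equation}
We claim that
\begin{equation}\label{U}
\wt\dot U_l\ge d/m .
\end{equation}
A summand of $\dot U_l$ with $i\ge1$ has $i+j\ge d+1$, by what was just proved. Its weight is at least $(i-1+j)/m\ge d/m$. For $i=0$, let $j$ be the least index with $\dot\kappa_{0j}\ne0$, and suppose that $j<d+m$. Then $\dot\kappa_{0j}h^{j-1}y^j\zeta_1^j$ is the unique term of lowest weight in $\dot U_1$, and its weight $j/m-1$ is below $d/m$. The covariance in \eqref{A1} has weight at least $d-1\ge d/m$, by \eqref{w2}. So, by \eqref{w1} and \eqref{f}, the coefficient of $h^{j-1}$ in $\int\dot A_1\,d\Pi$ is $\dot\kappa_{0j}\,j!\,y^j$ plus a rational function of smaller degree. This is not zero, a contradiction.

Thus $\dot\kappa_{0j}=0$ for $j<d+m$, which proves \eqref{U}. It also shows that $\kappa=\kappa_{0m}$ is a nonzero constant.

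\medskip\noindent\emph{The series $D_{11}$.}
The quantity
\[
\Gamma=A_2-A_1^2=\langle f_1f_2(g-1)\rangle+\Var(\phi)
\]
is unchanged. Its derivative is
\begin{align*}
\dot\Gamma={}&\big\langle f_1f_2\,g\,D_{11}(hy\zeta_1,hy\zeta_2)\big\rangle
+\big\langle f_1f_2(g-1)(\dot U_1+\dot U_2)\big\rangle\\
&+\Cov\big(\E_\zeta\{f_1f_2(g-1)\},\dot S\big)+2\,\Cov(\phi,\dot\phi)+\mathrm{Cum}(\phi,\phi,\dot S).
\end{align*}
The series $g$ is free of $\eta$, and $\dot\phi=\E_\zeta(f_1\dot U_1)$. By \eqref{w2}, \eqref{f} and \eqref{U}, the last four terms have weights at least
\[
\frac{d+1}m,\qquad d-1+\frac1m,\qquad \frac dm+\frac12,\qquad d-\frac12 .
\]
Each exceeds $d/m$, because $d,m\ge2$. Let $P$ be the homogeneous part of $D_{11}$ of degree $d$. Up to terms of weight greater than $d/m$, the first term of $\dot\Gamma$ is
\[
(hy)^d\,\E\big\{P(\zeta_1,\zeta_2)\,e^{\kappa\vartheta(\zeta_1^m+\zeta_2^m)}\big\}.
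\]
For each $k\ge0$, the coefficient of $h^{d+k(m-1)}$ in $\int\dot\Gamma\,d\Pi=0$ is therefore
\[
\frac{\kappa^k}{k!}\,y^{d+km}\,\E\{P(\zeta_1,\zeta_2)(\zeta_1^m+\zeta_2^m)^k\}
\]
plus a rational function of smaller degree. All these expectations must vanish.

The ratio $\zeta_1/(\zeta_1+\zeta_2)$ is uniform and independent of $\zeta_1+\zeta_2$. As $P$ is homogeneous and symmetric, we obtain
\[
\int_0^{1/2}P(u,1-u)\{u^m+(1-u)^m\}^k\,du=0,\qquad k=0,1,\dots .
\]
The function $u^m+(1-u)^m$ is strictly monotone on $[0,\frac12]$, so polynomials in it are dense in $C[0,\frac12]$. Hence $P=0$.

Exchanging the two endpoints shows in the same way that $D_{00}$ has no term of degree $d$. This completes the induction.
\end{proof}

\subsection*{VI. Continuation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Reflect the second model on $B$ if Proposition \ref{p:first} requires it. By Propositions \ref{p:mom}--\ref{p:corner}, the two models have the same $c_\ell$, $q_\ell$ and $F_{r_0,r_1}$.

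The first condition in \eqref{hyp} is (C2). If $K_{\ell\ell'}(0,x)$ were affine in $x$, then $K(t_\ell,t)$ would be an affine function of $c(t)$ near $t_{\ell'}$. By analyticity this would hold throughout $B$, contradicting (C2). So Proposition \ref{p:core}(a) applies and gives $\tilde K_{00}=K_{00}$.

Let $T(t)=\int_{t_0}^t\rho$ and $\tilde T(t)=\int_{t_0}^t\tilde\rho$. Both equal $Z_1(0)$ at $t_1$, so $\gamma=T^{-1}\circ\tilde T$ is an analytic diffeomorphism of $B$, with $\tilde\rho=(\rho\circ\gamma)\gamma'$. Moreover
\[
T(\tau_0(x))=\int_0^xq_0=\tilde T(\tilde\tau_0(x)),
\]
so $\gamma\circ\tilde\tau_0=\tau_0$. The first two identities in \eqref{clock} thus hold near $(t_0,t_0)$ and near $t_0$, and by analyticity on all of $B^2$ and $B$. Undoing the reflection proves the first assertion.

Let $B=\I$ and $b^*=(b\circ\gamma)|\gamma'|$. A change of variables gives $\tilde K(b^*)=c\circ\gamma=\tilde K(\tilde b)$, so $\|\tilde b-b^*\|_{\tilde K}=0$. Put $W=\int b(X-\mu)$, and define $\tilde W$ likewise. Then $(\tilde W,\tilde X)$ has the law of $(W,X\circ\gamma+\log|\gamma'|)$. The remainder $Y-W$ is independent of $(X,\Phi)$. Its characteristic function is that of $Y$ divided by that of the normal variable $W$, so it is the same in both models. The mapping theorem for Poisson processes gives the last assertion.
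\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\gamma$ be the map given by Theorem \ref{thm:main} on $B$, and suppose it is decreasing. Proposition \ref{p:mom}, applied to $[t_0,t^*]$, then shows that the images under $c$ of $\rho\,dt$ on $[t_0,t^*]$ and on $[\gamma(t^*),t_1]$ coincide. Recall that $c_0$ and $c_1$ are not critical values. The density of the first image jumps at $c_0$ and is continuous at $c_1$. For the second to jump at $c_0$ we need $c(\gamma(t^*))=c_0$, and then it also jumps at $c_1$. This contradiction shows that $\gamma$ is increasing.

Define $\gamma_*$ on $\I$ by $\int_0^{\gamma_*(t)}\rho=\int_0^t\tilde\rho$. The mean counts agree in each frame, so $\gamma_*$ is an analytic diffeomorphism that fixes every frame boundary. It equals $\gamma$ on $B$. By analyticity, \eqref{clock} holds on $\I$ with $\gamma_*$, and the last paragraph of the preceding proof applies. If $\tilde\rho=\rho$, then $\gamma_*$ is the identity.
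\end{proof}

\section{Identification of Lognormal Sums}\label{app:step}

A \emph{configuration} $C$ consists of a Gaussian vector and weights as in Theorem \ref{thm:step}. Two configurations are isomorphic if their weights and covariances agree after a permutation. Put $\mathcal M_k(C)=\E(\sum_j\pi_je^{G_j})^k$. We allow the empty configuration, whose moment sequence is $1,0,0,\dots$.

\begin{proposition}\label{p:indep}
The sequences $(\mathcal M_k(C))_{k\ge0}$ of pairwise nonisomorphic configurations are linearly independent.
\end{proposition}

\begin{proof}
We use induction on the largest size of a configuration in a relation. Size zero is trivial. Suppose $\sum_C\lambda_C\mathcal M_k(C)=0$ for all $k$, where the sum is finite, every $\lambda_C$ is nonzero, and some $C$ is nonempty.

Let $v$ be the largest variance of any component of these configurations. Call $(C,i)$ a \emph{root} if $\Var G_i=v$. For a root and $j\ne i$, put
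\[
a_j=v-\Cov(G_i,G_j)\ge\tfrac12\Var(G_j-G_i)>0 .
\]
The multinomial theorem gives $\mathcal M_k(C)=\sum_{|\mathbf n|=k}(k!/\mathbf n!)\,\pi^{\mathbf n}\exp\{\Var(\mathbf n\cdot G)/2\}$. Relative to a root, write $\mathbf m=(n_j)_{j\ne i}$. The term with index $\mathbf n$ is then
\begin{equation}\label{term}
e^{k^2v/2}\,k^{(|\mathbf m|)}\,\big(\pi_ie^{-a\cdot\mathbf m}\big)^k\,u_{\mathbf m},
\end{equation}
where
\[
u_{\mathbf m}=\prod_{j\ne i}\frac{(\pi_j/\pi_i)^{m_j}}{m_j!}\ \exp\Big[\tfrac12\Var\Big\{\sum_{j\ne i}m_j(G_j-G_i)\Big\}\Big].
\]
Call $\pi_ie^{-a\cdot\mathbf m}$ the \emph{base} of this term. To bound the terms that are far from every root, use the identity
\[
k^2v-\Var(\mathbf n\cdot G)=k\sum_jn_j(v-\Var G_j)+\frac12\sum_{j,l}n_jn_l\Var(G_j-G_l).
\]
The second sum is at least a positive constant times $k(k-\max_jn_j)$. If the maximum is attained at an index that is not a root, the first sum is at least a positive constant times $k\max_jn_j$. So there is a $\delta>0$ with the following property: if $k>2L$ and $k-n_i>L$ for every root of $C$, the right side is at least $2\delta Lk$. These terms total at most $e^{k^2v/2}(\sum_j\pi_j)^ke^{-\delta Lk}$. Each remaining term has $|\mathbf m|\le L$ for exactly one root. Hence, with $A$ independent of $L$,
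\[
\sum_{(C,i)}\lambda_C\sum_{|\mathbf m|\le L}k^{(|\mathbf m|)}\big(\pi_ie^{-a\cdot\mathbf m}\big)^ku_{\mathbf m}=O\big(A^ke^{-\delta Lk}\big),\qquad k\to\infty ,
\]
where the outer sum is over roots.

Fix $\beta>0$. Only finitely many terms have base $\beta$. Choose $L$ so large that they all appear and $Ae^{-\delta L}<\beta$. The left side is an exponential polynomial in $k$ with positive bases, so the polynomial multiplying $\beta^k$ vanishes. The falling factorials $k^{(r)}$ are linearly independent. Thus, for each $r$, the sum of $\lambda_Cu_{\mathbf m}$ over the terms with base $\beta$ and $|\mathbf m|=r$ is zero. Multiply by $r!\,\beta^s$, for real $s$, and sum over $\beta$ to obtain
\begin{equation}\label{red}
\sum_{(C,i)}\lambda_C\,\pi_i^s\,\mathcal M_r(C_{i,s})=0,\qquad r\ge0 .
\end{equation}
Here $C_{i,s}$ is the smaller configuration with components $G_j-G_i$ and weights $(\pi_j/\pi_i)e^{-sa_j}$, $j\ne i$.

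Call two roots equivalent if their configurations $C_{i,s}$ are isomorphic for infinitely many $s$. One bijection then works for two values of $s$. It matches the $a_j$, the ratios $\pi_j/\pi_i$ and the covariances of the $G_j-G_i$, so it works for all $s$. Since both roots have variance $v$, it also matches the original covariance matrices. Equivalent roots with equal $\pi_i$ therefore belong to the same $C$.

For all but finitely many $s$, inequivalent roots give nonisomorphic $C_{i,s}$. For such $s$, the induction hypothesis and \eqref{red} give $\sum\lambda_C\pi_i^s=0$ within each equivalence class. Hence $\sum\lambda_C=0$ over the roots of a class that share a value of $\pi_i$. This sum is a positive multiple of a single $\lambda_C$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
The first assertion is Proposition \ref{p:indep} for two configurations. The second follows from $\E N(\I)^{(k)}=\mathcal M_k(C)$. For the third, let $c_{(j)}$ be the value of $c$ on $\I_j$. For real $z$, $Z_k(z)$ is the $k$th moment of the configuration with weights $\pi_je^{-zc_{(j)}}$. By Proposition \ref{p:mom}, two models with the same law of $(Y,N(\I))$ give isomorphic configurations for every $z$. One permutation works for two values of $z$, and it matches the covariances, the $\pi_j$ and the $c_{(j)}$.
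\end{proof}

\section{Asymptotic Analysis of Estimation from Histogram Data}\label{app:est}

\begin{proof}[Proof of Theorem \ref{thm:est}(a)]
Give $\Theta_L$ the topology of uniform convergence of $K$ on $\I^2$, weak convergence of $b$, and convergence of $(a,\sigma_\epsilon)$. It is metrizable, and compact by Montel's theorem and weak compactness of the ball.

Along a convergent sequence, $\mu$ and $c$ converge uniformly, and the mean and variance of $Y$ converge. So the finite-dimensional laws of $(Y,X)$ converge. Also $\E(e^{X(s)}-e^{X(t)})^2\to0$ as $|s-t|\to0$, uniformly on $\Theta_L$. Riemann sums therefore approximate each $\int_{B_j}e^X$ in mean square, uniformly on $\Theta_L$. It follows that the histogram law is weakly continuous in the model, and that a minimizer exists.

The distance from the fitted law to the true law is at most twice that from the empirical law to the true law, and so tends to zero almost surely. By Corollary \ref{cor}, every limit point $(K^*,b^*)$ of $(\hat K,\hat b)$ has $K^*=K$ and $K(b^*)=c$. Since the operator $K$ is compact, $\|\cdot\|_K$ is continuous along weakly convergent sequences. The result follows.
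\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}(b)]
Consider the Taylor coefficients at $z=0$ of all the functions $Z_r$, for all unions of consecutive frames. Each is analytic in $\theta$. By \eqref{mom}, each is a polynomial in finitely many moments of the data, so it can be estimated with error $O_p(n^{-1/2})$. The derivation of \eqref{clock} in Corollary \ref{cor} used only the functions $Z_r$. Hence these coefficients separate the points of $\Theta$.

They also separate tangent directions. Suppose they all have zero derivative in some direction at $\theta$, and denote that derivative by a dot. On the interval $B$ of (H),
\[
0=\dot Z_1(z)=-z\int_B\dot c\,e^{-zc}\rho\,dt .
\]
Since $c$ is injective on $B$, we get $\dot c=0$ on $B$, and hence on $\I$. Then $\dot Z_r$ is the transform of $\nu^G$, where
\[
G=\Big\{\sum_{k<k'}\dot K(t^k,t^{k'})\Big\}\exp\Big\{\sum_{k<k'}K(t^k,t^{k'})\Big\}.
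\]
So $\nu^G=0$. Proposition \ref{p:corner} now gives hypothesis (b) of Proposition \ref{p:core}, with $D_{\ell\ell'}=\dot K(\tau_\ell,\tau_{\ell'})$. Thus $\dot K$ vanishes near $(t_0,t_0)$, and hence everywhere. The direction must be zero.

Each $\theta$ therefore has an open ball on which some finite vector $\Psi$ of coefficients satisfies $|\theta'-\theta''|\le C|\Psi(\theta')-\Psi(\theta'')|$. Finitely many such balls cover $\Theta$. The pairs that do not lie in a common ball form a compact set disjoint from the diagonal, and finitely many further coefficients separate them uniformly. So one finite vector $\Psi$ satisfies the inequality on all of $\Theta$. Let $\hat\Psi$ be its sample version, and let $\hat\theta$ minimize $|\Psi(\cdot)-\hat\Psi|$ over $\Theta$. Then $|\hat\theta-\theta|\le2C|\hat\Psi-\Psi(\theta)|=O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}(c)]
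We use moment matching, as is standard for mixtures; see for example \citet{WY}. Constants may depend on the frames. Let $X(t)-\mu(t)=\xi_1t+\xi_2(1+t^2)$, where $\xi_1,\xi_2,\epsilon$ are now independent standard normal variables. Choose $b$ with $\int tb=1$ and $\int(1+t^2)b=0$, and choose the intercept so that $Y=\xi_1+\epsilon$. Then $K$ and $c$ are given by \eqref{ex}, and (H) holds with $B=\I$. With $\rho\equiv1$, this is the first model.

By counting dimensions, there is a polynomial $P$ of degree at most $Jk$, with $\max_\I|P|=1$, that is orthogonal on each frame to all polynomials of degree below $k$. By Bernstein's growth bound for polynomials, $|P|\le C^k$ within distance two of $\I$ in the complex plane. Choose a constant $A$ such that $\delta=e^{-Ak}$ gives $|\delta P|\le1/10$ there. For the second model keep $K$, $b$ and $Y$, and take the mean intensity to be $1+\delta P$.

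Put $E_\xi(t)=\exp\{\xi_1t+\xi_2(1+t^2)-K(t,t)/2\}$. Given $(\xi,\epsilon)$, the counts in the two models are independent Poisson variables with means $\Lambda_j=\int_{B_j}E_\xi$ and $\Lambda_j'=\int_{B_j}(1+\delta P)E_\xi$. The function $E_\xi$ is entire. On the disc of radius $r\ge2$ it is bounded by $\exp\{C(|\xi|r^2+r^4)\}$. Subtracting its Taylor polynomial of degree $k-1$ and using Cauchy's estimate gives
\[
|\Lambda_j'-\Lambda_j|\le2r^{-k}\exp\{C(|\xi|r^2+r^4)\}.
\]
Also $\Lambda_j\ge e^{-C(1+|\xi|)}$. The Kullback--Leibler divergence for one subject is therefore at most
\[
\sum_j\E\{(\Lambda_j'-\Lambda_j)^2/\Lambda_j\}\le r^{-2k}e^{Cr^4}.
\]
Take $r=k^{1/4}$ and $k=\lceil3\log n/\log\log n\rceil$. This bound becomes $n^{-3/2+o(1)}$. By Pinsker's inequality, the total variation distance between the two laws of the sample tends to zero.

It remains to give the second model mean intensity one. Let $T(t)=t+\delta\int_0^tP$, and apply the time change $\gamma=T^{-1}$. It fixes the frame boundaries, so it preserves the histogram law and (H). It yields $\tilde\rho\equiv1$ and $\tilde c=\gamma$. Within distance two of $\I$ we have $|T'-1|\le1/10$ and $|T(t)-t|\le3/10$. So $\gamma$ is holomorphic on $\Omega$, with $\gamma$ and $\gamma'$ bounded uniformly in $k$. Both models thus lie in $\Theta_L$ for a fixed $L$.

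By Markov's inequality for the derivative of a polynomial,
\[
\|\tilde c-c\|_\infty=\delta\max_{t\in\I}\Big|\int_0^tP\Big|\ge\frac{e^{-Ak}}{2(Jk+1)^2}\ge2n^{-C/\log\log n}.
\]
An estimator with error below $n^{-C/\log\log n}$ distinguishes the two models. The two probabilities of a larger or equal error therefore sum to at least $1-o(1)$.
\end{proof}

\section{Genericity of Regular Intervals}\label{app:generic}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Each of the equations $c_0=c_1$ and $c'(t_\ell)=0$ defines a proper closed hyperplane of coefficient functions. So does each failure of (C2), after clearing denominators. These sets are null.

Outside them, (C1) can fail only if the following happens for some positive integers $n_1,\dots,n_m$ and some integer $k$. The function
\[
H(s;b)=\sum_{j=1}^mn_j\{c(s_j)-c_0\}-k(c_1-c_0),\qquad t_0<s_1<\dots<s_m<t_1,
\]
vanishes at some $s$ together with its gradient in $s$. For each $s$, linear independence makes $H(s;\cdot)$ a nonzero continuous linear functional. The Cameron--Martin space is dense, so it contains an element $b_0$ such that $H(\cdot\,;b_0)$ has no zero on a compact neighborhood $V$ of $s$.

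The set of $b$ for which the failure occurs in $V$ is closed. If it contains $b+\lambda b_0$, then $-\lambda$ is a critical value of the smooth function $H(\cdot\,;b)/H(\cdot\,;b_0)$. By Sard's theorem, these $\lambda$ have Lebesgue measure zero. The conditional laws of the Gaussian measure on lines parallel to $b_0$ are nondegenerate normal laws, so the set is null. Countably many choices of $m$, $(n_j)$, $k$ and $V$ cover all failures.
\end{proof}

\end{document}
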